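# Identification of switched linear systems in subexponential time from nearly linear data records

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exact identification of a switched linear system with a fixed number $s$ of submodels and regressors of dimension $n$, under hidden and arbitrary switching. The deterministic sparsity guarantees for the $\ell_1$ approach require one submodel to dominate the record and impose a quantitative condition, such as low coherence, on the regressors. We remove both requirements by drawing the weights of the $\ell_1$ problem at random from a data-dependent distribution. For noise-free data with regressors in general position, $n(\log n)^{C(s)}$ samples per submodel suffice to extract all the parameter vectors with an expected number $2^{o(n)}$ of draws. With $n^{1+c}$ samples per submodel, for any fixed $c>0$, the exponent is $n/(\log n)^{1-o(1)}$. Uniform random sampling needs $2^{\Omega(n)}$ draws when the submodels are equally represented. The general result is stated in terms of the genericity index of the data and allows a limited number of gross errors. The bound is not polynomial, and dense noise is not treated.

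*Key words:* switched linear systems; system identification; sparse optimization; exact recovery; subexponential algorithms.

## 1 Introduction

A switched linear system produces its output through one of several linear laws, and the observer is not told which law is in force. We study the model

$$y(t)=\theta_{\lambda_t}^\top x(t)+e(t),\qquad t=1,\dots,N, \tag{1}$$

where $x(t)\in\mathbb R^n$ is the regressor, $\lambda_t\in\{1,\dots,s\}$ is the hidden mode, and $\theta_1,\dots,\theta_s$ are distinct parameter vectors (PVs). In a switched ARX model, $x(t)$ collects past outputs and inputs. No probabilistic assumption is made here: the regressors and the modes may depend on each other and on the PVs in any way. The error $e(t)$ vanishes except at a limited number of instants, where it is arbitrary.

### 1.1 The switched system identification problem

Put $X=[x(1)\ \cdots\ x(N)]$, $\mathbf y=[y(1)\ \cdots\ y(N)]^\top$ and $\phi(\theta)=\mathbf y-X^\top\theta$. Bako [3] proposed to obtain one PV at a time from

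$$\min_\theta\|\phi(\theta)\|_0, \tag{2}$$

and to replace this combinatorial problem by

$$\min_\theta\|W\phi(\theta)\|_1, \tag{3}$$

with $W$ diagonal and nonnegative.

Problem (2) needs little from the data. In the noise-free case, its solutions are true PVs once every submodel has generated $s\nu_n(X)$ samples [3, Lemma 7]. Here $\nu_n(X)$ is the genericity index, which equals $n$ for regressors in general position. We ask how quickly the PVs can be computed when only a hypothesis of this kind is available.

### 1.2 Prior work

Theorems 11 and 14 of [3] show that (3), with specific weights, extracts the PVs successively if, at each stage, the remaining data satisfy

$$\|\phi(\theta_i)\|_0<\tfrac12\big(1+1/m(X)\big) \tag{4}$$

for some $i$. The number $m(X)$ is the mutual coherence of the orthogonal projector onto $\ker X$. By Welch's inequality, the right-hand side is at most $(1+N/\sqrt n)/2$, so for large $n$ one submodel must hold nearly all the samples. Bako and Ohlsson [5] and Bako [4] characterized the number of arbitrary outliers that $\ell_1$ minimization corrects, and gave computable lower bounds on it. That number is always below $N/2$. Under a general position condition, Hardt and Moitra [10] recover in polynomial time a hyperplane holding more than a fraction $n/(n+1)$ of the data.

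When no submodel dominates, the general exact methods are exponential in $n$. Random sampling [8,2] waits for $n$ samples from a single submodel. If the submodels are equally represented, this takes at least $s^{n-1}$ draws on average, however long the record is. Lauer [11] proved that switching regression is NP-hard and gave an exact algorithm that is exponential in the dimension.

Faster methods need further assumptions. The algebraic method [14] is polynomial for fixed $s$, but it requires of the order of $n^s$ samples and a rank condition on the lifted data. The results of [7] concern outliers at random positions, and those of [6,16] concern statistical mixtures with independent samples.

Our tools come from communication complexity and learning theory. The normalization of the data is a relaxed form of Forster's transform [9], which was used for robust estimation in [10,7]. Intersections of random halfspaces appear in Rothvoss's proof [13] of a theorem of Lovett [12].

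The closest work is that of Alman, Patel and Servedio [1]; see also [15]. They learn functions of $k$ halfspaces from $2^{\sqrt n(\log n)^{O(k)}}$ labeled examples, by combining Forster's transform with Gaussian vectors that happen to be correlated with an unknown normal. They also observe that treating one halfspace may undo the work done on another, and they turn such a setback into geometric progress. We borrow both ideas.

### 1.3 Contributions of this paper

Fix $s\ge2$ and $n\ge3$, and let $\nu$ be a known upper bound on both $\nu_n(X)$ and the number of gross errors. Let $N_i$ be the number of samples fitted by $\theta_i$ alone. We replace (4) by the condition

$$N_i\ge\gamma\nu,\qquad \gamma\ge(\log n)^{C},$$

where $C$ depends only on $s$. We prove that all PVs satisfying it are extracted exactly after an expected number of at most

$$s\gamma\exp\left(Cn\,\frac{(\log\log\gamma)^{2(s-1)^2}}{\log\gamma}\right)$$

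problems of the form (3). The condition involves neither coherence nor dominance, and it exceeds the hypothesis of [3, Lemma 7] only by a polylogarithmic factor. To our knowledge, no $2^{o(n)}$ bound was known under a genericity condition alone for records of polynomial length, even for $s=2$.

The price is that many problems (3) are solved for each PV. Our weights select $n$ samples, so each problem amounts to a linear system, and the work lies in choosing those samples.

Two devices make short records sufficient. The first is a reserve, in which small sets that nearly avoid one submodel are accumulated until their union is large. The second is a comparison of moments, which limits the interference between submodels at a cost of powers of $\log\log\gamma$ in the exponent. Powers of $\log n$, as in [1], would cancel the whole gain for records of polynomial length.

### 1.4 Outline of this paper

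Section 2 contains the notation and three lemmas. Section 3 describes the weights and proves the recovery theorems. Section 4 applies them to data in general position and to problem (2). Section 5 concludes.

## 2 Mathematical preliminaries

Logarithms are natural unless a base is shown, $\|\cdot\|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. Constants in $O(\cdot)$ depend only on $s$ unless stated otherwise.

**Definition 1 ([3])** For $X$ of rank $n$, the *genericity index* $\nu_n(X)$ is the least $k$ such that any $k$ columns of $X$ span $\mathbb R^n$.

**Assumption 2** *The data obey (1) with $s\ge2$ and $n\ge3$. The matrix $X$ has rank $n$ and no zero column. The integer $\nu$ satisfies $\nu\ge\nu_n(X)$, and $e(t)\neq0$ for at most $\nu$ indices.*

Set $d=n+1$, $\bar x(t)=[y(t)\ \ {-x(t)^\top}]^\top$ and $\bar\theta=[1\ \ \theta^\top]^\top$. The samples fitted by $\theta$ form the set

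$$I(\theta)=\{t:\bar\theta^\top\bar x(t)=0\}.$$

We write $S_j=I(\theta_j)$ and $N_j=|S_j\setminus\bigcup_{i\ne j}S_i|$. For a nonempty index set $T$, let $\pi_j(T)=|T\cap S_j|/|T|$. Brackets $\langle\cdot\rangle$ denote the average over $t\in T$.

The first lemma, a variant of [3, Lemma 7], allows a true PV to be recognized.

**Lemma 3** *Under Assumption 2, let $|T|>(s+1)\nu$ and suppose that the vectors $\bar x(t)$, $t\in T$, do not span $\mathbb R^d$. Then their span is $\bar\theta_j^\perp$ for some $j$. In particular, $|I(\theta)|>(s+1)\nu$ implies $\theta\in\{\theta_1,\dots,\theta_s\}$.*

**PROOF.** More than $s\nu$ indices of $T$ belong to $\bigcup_jS_j$, so $|T\cap S_j|\ge\nu$ for some $j$. The corresponding regressors span $\mathbb R^n$, and hence the corresponding $\bar x(t)$ span $\bar\theta_j^\perp$. The span over $T$ is a proper subspace containing this hyperplane, so the two coincide. For $T=I(\theta)$, it follows that $\bar\theta$ and $\bar\theta_j$ are proportional. Their first entries agree, so they are equal. ∎

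From a set $T$, remove successively groups of $d$ indices whose vectors $\bar x(t)$ form a basis of $\mathbb R^d$, by a fixed greedy rule. The set $T_0$ that finally remains does not span $\mathbb R^d$. We call $T$ *degenerate* if $|T_0|\ge|T|/2$.

Let $\Delta$ be the least nonzero absolute determinant of $d$ of the vectors $\bar x(t)/\|\bar x(t)\|$, with $\Delta=1$ if there is none. For rational data, $\log(1/\Delta)$ is polynomially bounded in the input length.

**Lemma 4** *If $T$ is not degenerate, at most $4\log(1/\Delta)$ rank-one updates produce an invertible matrix $A$ such that the unit vectors $p_t=A\bar x(t)/\|A\bar x(t)\|$ satisfy*

$$\langle(a^\top p_t)^2\rangle\ge\frac1{8d}\qquad\text{whenever }\|a\|=1. \tag{5}$$

**PROOF.** The greedy rule has found $k>|T|/(2d)$ disjoint bases. Start from $A=I$. As long as some unit vector $a$ has $\sum_{t\in T}(a^\top p_t)^2<k/4$, replace $A$ by $(I+aa^\top)A$. When this stops, (5) holds.

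Let $D$ be the product, over the $k$ bases, of the absolute determinants of the current vectors $p_t$. Initially $D\ge\Delta^k$, and Hadamard's inequality gives $D\le1$ at all times. We have $\det(I+aa^\top)=2$ and $\|(I+aa^\top)p_t\|^2=1+3(a^\top p_t)^2$. Each update therefore multiplies $D$ by at least

$$2^k\exp\Big(-\tfrac32\sum_{t\in T}(a^\top p_t)^2\Big)\ge(2e^{-3/8})^k\ge e^{k/4}.$$

The bound on the number of updates follows. ∎

A violating vector $a$ can be found by symmetric elimination on $\sum_tp_tp_t^\top-(k/4)I$. We fix a deterministic rule for this, so that the $p_t$ are determined by $T$.

A *cone of order $q$* in a nondegenerate set $T$ is the random set

$$K=\{t\in T:g_1^\top p_t>0,\dots,g_q^\top p_t>0\},$$

where $g_1,\dots,g_q$ are independent $\mathcal N(0,I_d)$ vectors.

**Lemma 5** *Let $v\in\mathbb R^d$ be arbitrary, and put*

$$\mu=\langle\Phi(v^\top p_t)^q\rangle,\qquad \mu_j=\langle\mathbf 1_{S_j}(t)\,\Phi(v^\top p_t)^q\rangle .$$

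*With probability at least $(\mu/4)^2e^{-q\|v\|^2}$, a cone of order $q$ satisfies*

$$|K|\ge\mu|T|/4,\qquad \pi_j(K)\le2s\mu_j/\mu\quad(j=1,\dots,s). \tag{6}$$

**PROOF.** Let $\mathbb P_v$ be the law under which the $g_k$ are independent $\mathcal N(v,I_d)$ vectors. Then $\mathbb P_v(t\in K)=\Phi(v^\top p_t)^q$. Consider

$$Y=\frac{|K|}{|T|}-\sum_{j:\,\mu_j>0}\frac{\mu}{2s\mu_j}\,\frac{|K\cap S_j|}{|T|}.$$

We have $Y\le1$ and $\mathbb E_vY\ge\mu/2$, so the event $E=\{Y\ge\mu/4\}$ satisfies $\mathbb P_v(E)\ge\mu/4$. This event implies (6); note that $\mu_j=0$ means $T\cap S_j=\emptyset$. Finally, the Cauchy–Schwarz inequality gives

$$\mathbb P_v(E)^2\le\mathbb P_0(E)\,\mathbb E_0\big[(d\mathbb P_v/d\mathbb P_0)^2\big]=\mathbb P_0(E)\,e^{q\|v\|^2}.\qquad∎$$

## 3 The proposed solution to the identification problem

We first construct weights that yield one PV, and then apply the construction repeatedly.

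### 3.1 The method

A hyperplane through the origin does not separate the samples of one submodel from the rest. However, a cone that leans toward the normal of a submodel favors samples lying off that submodel. Algorithm 1 uses such cones to look for a set almost entirely occupied by one submodel. It maintains a working set $T$ and a reserve $U$, and it has no tuning parameter.

---

**Algorithm 1** Randomly weighted $\ell_1$ minimization

**Inputs:** the samples indexed by a set $J$.

**Initialization:** $T\leftarrow J$, $U\leftarrow\emptyset$.

**Repeat** the following *move*. Choose one of four instructions uniformly at random.

- *Keep* or *Store*. If $T$ is degenerate, set $T\leftarrow T_0$ and leave the loop. Otherwise draw an integer $q\ge1$ with probability $2^{-q}$, and draw a cone $K$ of order $q$ in $T$.
  - For *Keep*, set $T\leftarrow K$ and $U\leftarrow\emptyset$.
  - For *Store*, set $T\leftarrow T\setminus K$ and $U\leftarrow U\cup K$.
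- *Swap*. Set $T\leftarrow U$ and then $U\leftarrow\emptyset$.
- *Stop*. Leave the loop.

**Final step.** Draw $t_1,\dots,t_n$ successively, each uniformly among the indices of $T$ whose regressor lies outside the span of those already drawn. Report failure if this is impossible. Let $W$ give weight 1 to these indices and weight 0 to all others.

**Return** the solution of (3), which is unique.

---

**Theorem 6** *For each $s\ge2$ there is a constant $C=C(s)$ with the following property. Let Assumption 2 hold, let $\gamma\ge(\log n)^C$, and let $J\subset\{1,\dots,N\}$ satisfy $|J|\ge\gamma\nu$. With probability at least*

$$\rho=\frac1\gamma\exp\left(-Cn\,\frac{(\log\log\gamma)^{2(s-1)^2}}{\log\gamma}\right), \tag{7}$$

*Algorithm 1 returns a true PV that fits more than $(s+1)\nu$ samples of $J$.*

The proof rests on two lemmas about a single move.

### 3.2 Suppressing one submodel

The following quantities are used only in the analysis:

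$$L=\log\gamma,\qquad \Lambda=\log L,\qquad \bar k=\lceil\log_2L\rceil,\qquad R=(\bar k+2)^{s-2},\qquad Q=6R,$$

$$\sigma=7R\Lambda,\qquad q_0=\Big\lfloor\frac{L}{4RQ^{s-2}}\Big\rfloor,\qquad \omega=\frac{9\sigma}{q_0},\qquad \alpha=4\omega\sqrt d,$$

$$\eta=L^{-6},\qquad \eta_0=(L+\log d)^{-6}.$$

Since $L\ge C\log\log3$, a large $C$ makes $L$ exceed any prescribed function of $s$. Moreover, $R$, $Q$ and $\sigma$ are bounded by polynomials in $\Lambda$, and $\log d\le2e^{L/C}$. We may thus assume that $L$ is large and that

$$q_0\ge9\sigma,\qquad \eta_0^s\ge\gamma^{-1/4},\qquad \gamma^{1/2}>8(s+1),\qquad s\max\{e^{-\sigma},\gamma^{-1/2}\}\le1/L. \tag{8}$$

Using $R=O(\Lambda^{s-2})$, we also obtain

$$L\alpha^2=O\big(d\Lambda^2R^{2s}/L\big)=O\big(n\Lambda^{2(s-1)^2}/L\big). \tag{9}$$

We say that an event concerning the next move *costs at most $c$* if its conditional probability, given the past, is at least $e^{-c}$.

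For a nondegenerate $T$ and a submodel $i$, put $a_i=A^{-\top}\bar\theta_i/\|A^{-\top}\bar\theta_i\|$ and $z_t=a_i^\top p_t$. Then $z_t=0$ exactly when $t\in S_i$. We say that $i$ is *spread* in $T$ if at least $\eta|T|$ indices satisfy $|z_t|\ge1/(4\sqrt d)$.

If $i$ is not spread, (5) forces a few of the $|z_t|$ to be large. A cone can then nearly avoid $S_i$ at a cost roughly proportional to its guaranteed size. Write $\kappa(f)=L+\log(1/f)$.

**Lemma 7** *Let the working set $T$ be nondegenerate, and suppose that $i$ is not spread in $T$. There is $f\in(0,\eta)$ with $\kappa(f)\le3(L+\log d)$ such that the following event costs $O(d\,f\,\kappa(f)^4)$: the next move is Store, and*

$$|K|\ge f|T|/16,\qquad \pi_i(K)\le1/\gamma.$$

**PROOF.** For $f\in(0,1]$, let $Z(f)$ be the $\lceil f|T|\rceil$-th largest of the numbers $z_t^2$. By (5), $\int_0^1Z\ge1/(8d)$. Since $i$ is not spread, $Z(f)<1/(16d)$ for $f\ge\eta$. Hence $\int_0^\eta Z\ge1/(16d)$.

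The function $1/(f\kappa(f)^2)$ has integral $1/L<1$ over $(0,1)$. There is therefore $f\in(0,\eta)$ such that, with $\kappa=\kappa(f)$,

$$\tau^2:=Z(f)\ge\frac1{16\,d\,f\kappa^2}. \tag{10}$$

As $0<\tau\le1$, this gives $\kappa-L\le\log(16d)+2\log\kappa\le\log(16d)+\kappa/2$. Thus $\kappa\le3(L+\log d)$.

After changing the sign of $a_i$ if necessary, at least $f|T|/2$ indices have $z_t\ge\tau$. Apply Lemma 5 with

$$q=\lceil2\kappa\rceil,\qquad v=\tau^{-1}\sqrt{2\log q}\;a_i .$$

The Gaussian tail bound $\Phi(\sqrt{2\log q})\ge1-1/(2q)$ gives $\mu\ge f/4$, while $\mu_i\le2^{-q}$. So (6) yields $|K|\ge f|T|/16$ and

$$\pi_i(K)\le8s\,4^{-\kappa}/f\le e^{-\kappa}/f=1/\gamma .$$

Including the choices of the instruction and of $q$, the probability is at least

$$\tfrac14\,2^{-q}(f/16)^2\exp(-2q\log q/\tau^2).$$

Since $\tau\le1$, the cost is $O(\kappa^2/\tau^2)$, and (10) completes the proof. ∎

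If $i$ is spread, a cone can reduce its share, but it may also enlarge shares that were reduced earlier. We keep track of this with grades.

**Definition 8** Let $0\le r\le R$ and $\beta_r=1-r/(2R)$. Submodel $j$ is *extinct* in a nonempty set $T\subset J$ if $|T\cap S_j|\le|J|/\gamma$. Its *$r$-grade* in $T$ is then $\bar k+1$. Otherwise its $r$-grade is the largest $k\in\{1,\dots,\bar k\}$ such that

$$\pi_j(T)\le\exp(-\beta_r2^k\sigma),$$

and is 0 if there is no such $k$.

A submodel that is extinct in $T$ is extinct in every nonempty subset of $T$.

**Lemma 9** *Let $r<R$. Suppose that at least two submodels, one of them $i$, have $r$-grade 0 in $T'\subset J$. Let the working set $T\subset T'$ be nondegenerate, with $|T|\ge|T'|/2$, and let $i$ be spread in $T$. There are integers $k\ge1$ and $1\le q\le L/(4R)$ such that the following event costs at most $q(\log8+\alpha^2)$: the next move is Keep, and*

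*(a) $|K|\ge2^{-q}|T'|$;*

*(b) submodel $i$ has $(r+1)$-grade at least $k$ in $K$;*

*(c) every submodel of $r$-grade $k'\ge k$ in $T'$ has $(r+1)$-grade at least $k'$ in $K$.*

**PROOF.** Choose the sign of $a_i$ so that at least $\eta|T|/2$ indices have $z_t\ge1/(4\sqrt d)$. Put

$$v=\alpha a_i,\qquad F_t=2\Phi(\alpha z_t),\qquad G(q)=\log\langle F_t^q\rangle .$$

Then $0<F_t<2$, and $F_t=1$ on $T\cap S_i$. Since $0<\omega\le1$, we have $2\Phi(\omega)\ge1+0.48\,\omega\ge e^{\omega/3}$. Consequently

$$G(q_0)\ge q_0\omega/3-\log(2/\eta)=3\sigma-6\Lambda-\log2\ge2\sigma .$$

*Choice of the order.* For $h=0,\dots,s-1$, let $q_h=q_0Q^h$ and $k_h=\lfloor\log_2(G(q_h)/\sigma)\rfloor$. Jensen's inequality gives $G(q_{h+1})\ge QG(q_h)$, so $1\le k_0<\dots<k_{s-1}$.

The $s-1$ intervals $[k_h,k_{h+1})$ are disjoint, and at most $s-2$ submodels have a positive $r$-grade in $T'$. We can thus fix $h\le s-2$ such that $[k_h,k_{h+1})$ contains none of these grades. Take $q=q_h$ and $k=k_h$. Then $q\le L/(4R)$. Also $k\le\bar k$, because $G(q)\le q\log2\le L$.

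*Probability and size.* In Lemma 5 we have $\mu=2^{-q}e^{G(q)}\ge8\cdot2^{-q}$. The probability that the move is Keep with order $q$ and that (6) holds is at least

$$\tfrac14\,2^{-q}(\mu/4)^2e^{-q\alpha^2}\ge8^{-q}e^{-q\alpha^2}.$$

On this event (a) holds, and

$$\pi_j(K)\le2s\,e^{-G(q)}\langle\mathbf 1_{S_j}(t)F_t^q\rangle\qquad\text{for all }j. \tag{11}$$

*Proof of (b).* For $j=i$, (11) gives $\pi_i(K)\le2s\exp(-2^k\sigma)$. This is at most $\exp(-\beta_{r+1}2^k\sigma)$, since $(1-\beta_{r+1})2^k\sigma\ge\sigma/R\ge\log(2s)$.

*Proof of (c).* Extinct submodels remain extinct, so let $j$ have $r$-grade $k'$ in $T'$ with $k\le k'\le\bar k$. Put $w=2^{k'}\sigma$. By the choice of $h$ we have $k'\ge k_{h+1}$, and hence $G(Qq)<2w$. Also $\pi_j(T)\le2\pi_j(T')\le2e^{-\beta_rw}$. Hölder's inequality yields

$$\langle\mathbf 1_{S_j}(t)F_t^q\rangle\le\pi_j(T)^{1-1/Q}e^{G(Qq)/Q}\le2e^{-(\beta_r-3/Q)w}=2e^{-\beta_{r+1}w}.$$

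Since $4se^{-G(q)}\le4se^{-2\sigma}\le1$, (11) gives $\pi_j(K)\le e^{-\beta_{r+1}w}$. ∎

### 3.3 Isolating a submodel

**PROOF. [Proof of Theorem 6]** We prescribe a favorable event for each move, as a function of the past. We show that the algorithm succeeds if all these events occur, and then add up their costs.

*Step 1: the prescribed moves.* The moves are grouped into rounds, each starting with an empty reserve. Let $T'$ be the working set after $r$ rounds. If at most one submodel has $r$-grade 0 in $T'$, prescribe Stop. Otherwise fix a submodel $i$ of $r$-grade 0. At each move of the new round, apply the first of the following rules whose condition holds.

1. If $|U|\ge\eta_0|T'|$, prescribe Swap. This ends the round.
2. If $T$ is degenerate, prescribe either Keep or Store. This leaves the loop.
3. If $i$ is not spread in $T$, prescribe the event of Lemma 7.
4. Otherwise prescribe the event of Lemma 9. This ends the round.

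Within a round, $T=T'\setminus U$. Hence $|T|\ge|T'|/2$ whenever rule 2, 3 or 4 applies. Rule 3 removes at least one index, so each round is finite.

*Step 2: there are at most $R$ rounds.* Suppose that $r<R$ and that the round ends by rule 1. Every stored cone has $\pi_i(K)\le1/\gamma$, so $|U\cap S_i|\le|J|/\gamma$ and $i$ becomes extinct. The new working set therefore satisfies (b) and (c) of Lemma 9 with $k=\bar k+1$. If the round ends by rule 4, these properties hold with some $k\ge1$.

Let $\Psi=\sum_js^{\operatorname{grade}(j)}$, computed with $r$-grades after $r$ rounds. By (b) and (c), each completed round increases $\Psi$ by at least

$$(s^k-1)-(s-1)(s^{k-1}-1)>0 .$$

Thus no multiset of grades occurs twice. At most $(\bar k+2)^{s-2}=R$ multisets contain two or more zeros. The loop is therefore left after at most $R$ rounds.

*Step 3: the final set is large.* A round ended by rule 4 retains at least a fraction $2^{-q}$ of $T'$, and the orders $q$ of these rounds add up to at most $L/4$. A round ended by rule 1 retains at least a fraction $\eta_0$. There are at most $s$ such rounds, since each makes a new submodel extinct. By (8), the working set between rounds always satisfies

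$$|T'|\ge2^{-L/4}\eta_0^s|J|\ge\gamma^{-1/2}|J|\ge\gamma^{1/2}\nu . \tag{12}$$

An exit by rule 2 retains at least a quarter of $T'$. In all cases, the set $T$ passed to the final step has $|T|>2(s+1)\nu$.

*Step 4: the final set is nearly pure.* We claim that $\pi_j(T)\ge1-1/L$ for some $j$. After an exit by rule 2, Lemma 3 even gives $T\subset S_j$.

After Stop, choose $j$ so that all other submodels have positive grades. Those that are not extinct have share at most $e^{-\sigma}$, because $\beta_r\ge1/2$. By (12), each extinct submodel has share at most $\gamma^{-1/2}$, and so does the set of gross errors. The claim follows from (8).

A proper subspace of $\mathbb R^n$ contains fewer than $\nu$ regressors. At every draw of the final step, at least $|T|/2$ indices are therefore eligible. All $n$ draws fall in $S_j$ with probability at least

$$(1-2/L)^n\ge e^{-4n/L}.$$

We prescribe this event. The solution of (3) is then $\theta_j$, which fits at least $|T|/2>(s+1)\nu$ samples of $J$.

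*Step 5: the total cost.* Let $f_1,\dots,f_b$ be the values supplied by Lemma 7 during one round. The corresponding moves add at least $f_1|T'|/32,\dots,f_b|T'|/32$ indices to the reserve. Before the last of them, $|U|<\eta_0|T'|$. Hence $f_1+\dots+f_{b-1}<32\eta_0$.

The last value satisfies $f_b<\eta$, and $f\mapsto f\kappa(f)^4$ is increasing on $(0,1)$ because $L>4$. The moves made under rule 3 in one round thus cost

$$O\big(d\,\eta_0(L+\log d)^4+d\,\eta\,\kappa(\eta)^4\big)=O(d/L^2).$$

As $R\le L$, their cost over all rounds is $O(n/L)$.

The moves made under rule 4 cost at most $(L/4)(\log8+\alpha^2)$ in total. The Swap moves and the exit from the loop cost at most $(s+1)\log4$. The final step costs at most $4n/L$. By (9), and since $L$ is large, the sum of all costs is bounded by a deterministic number

$$B=L+O\big(n\Lambda^{2(s-1)^2}/L\big).$$

Let $c_1,c_2,\dots$ be the successive cost bounds, each determined before the step it concerns. The process

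$$\mathbf 1\{\text{the first }l\text{ prescribed events occur}\}\,\exp(c_1+\dots+c_l)$$

is a submartingale starting from 1. It is stopped at the first failure or at the final step, hence after a bounded number of steps. It follows that $1\le e^B\,\mathbb P(\text{all prescribed events occur})$. This is (7) for $C$ large enough. ∎

### 3.4 Summary of the algorithm

Lemma 3 provides a test for the output of Algorithm 1. The PVs can therefore be extracted in turn, with their samples removed as in [3].

---

**Algorithm 2** Extraction of the PVs

1. **Inputs:** the data and the numbers $s,\nu,\gamma$.
2. **Initialization:** $\mathcal S\leftarrow\emptyset$, $J\leftarrow\{1,\dots,N\}$.
3. **While** $|J|\ge\gamma\nu$:
   - Run Algorithm 1 on $J$ independently until it returns a $\theta$ with $|I(\theta)\cap J|>(s+1)\nu$.
   - Set $\mathcal S\leftarrow\mathcal S\cup\{\theta\}$ and $J\leftarrow J\setminus I(\theta)$.
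4. **Return** $\mathcal S$.

---

**Theorem 10** *Let Assumption 2 hold, and let $\gamma\ge(\log n)^C$ with $C$ as in Theorem 6. Algorithm 2 terminates almost surely, and its output satisfies*

$$\{\theta_i:N_i\ge\gamma\nu\}\subset\mathcal S\subset\{\theta_1,\dots,\theta_s\}.$$

*The expected number of calls to Algorithm 1 is at most $s/\rho$, with $\rho$ given by (7).*

**PROOF.** Every accepted vector is a true PV by Lemma 3. It has not been accepted before, since earlier vectors fit no sample of the current $J$. There are thus at most $s$ acceptances. While $|J|\ge\gamma\nu$, Theorem 6 shows that each call is accepted with probability at least $\rho$. This proves termination and the bound on the number of calls.

If $\theta_i\notin\mathcal S$, the $N_i$ samples fitted by $\theta_i$ alone are still in $J$ at termination. Hence $N_i<\gamma\nu$. ∎

**Remark 11 (Running time)** We count exact arithmetic operations, comparisons, square roots and random draws. A call to Algorithm 1 makes at most four moves on average, and a cone has expected order 2. By Lemma 4, the expected cost of a call is polynomial in $N$ and $1+\log(1/\Delta)$. The expected running time of Algorithm 2 is at most $s/\rho$ times such a polynomial.

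**Remark 12 (Use with earlier conditions)** Where (4) holds, the method of [3] is faster, since it solves one linear program per PV. Its candidate can be submitted first to the test in Algorithm 2, so that random weights are drawn only if that candidate is rejected.

## 4 Applications

### 4.1 Regressors in general position

**Corollary 13** *Fix $s\ge2$. Suppose that any $n$ regressors are linearly independent and that at most $n$ errors $e(t)$ are nonzero. As $n\to\infty$, all the PVs are recovered exactly with the following expected numbers of calls to Algorithm 1.*

*(i) If $N_i\ge n(\log n)^{C(s)}$ for all $i$:*

$$\exp\left(O\Big(n\,\frac{(\log\log\log n)^{2(s-1)^2}}{\log\log n}\Big)\right).$$

*(ii) If $N_i\ge n^{1+c}$ for all $i$, where $c>0$ is fixed and the implied constant may depend on $c$:*

$$\exp\left(O\Big(n\,\frac{(\log\log n)^{2(s-1)^2}}{\log n}\Big)\right).$$

**PROOF.** Apply Theorem 10 with $\nu=n$, taking $\gamma=(\log n)^{C(s)}$ in (i) and $\gamma=n^c$ in (ii). ∎

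The sample size in (i) is optimal up to its polylogarithmic factor. Indeed, if a submodel is active fewer than $n$ times, its PV can be changed without altering the data.

The corollary covers equally represented submodels. In that case (4) fails, the outlier bounds of [5,4] do not apply, and uniform sampling needs at least $s^{n-1}$ draws. For large $n$, a record of the minimal length in (i) is also too short for the algebraic method.

### 4.2 Solution of the $\ell_0$ problem

**Corollary 14** *Under the hypotheses of Theorem 10, suppose that $N\ge(s\gamma+s^2+1)\nu$. Then the output of Algorithm 2 contains every solution of (2).*

**PROOF.** Some $S_j$ has at least $(N-\nu)/s\ge(\gamma+s)\nu$ elements, so every solution of (2) fits at least that many samples. By Lemma 3, such a solution is a true PV, say $\theta_i$. Two distinct PVs fit fewer than $\nu$ common samples, so $N_i\ge\gamma\nu$. Theorem 10 applies. ∎

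## 5 Conclusion

For a fixed number of submodels, and data that are exact apart from a limited number of gross errors, the coherence and dominance conditions for successive extraction can be replaced by a count of samples. It suffices that each submodel contributes a polylogarithmic multiple of a bound on the genericity index and on the number of errors. The expected number of weighted problems is then subexponential in the dimension, for every switching sequence.

The result is asymptotic. The constants are large, and no claim of practical speed is made. We do not know whether the logarithmic factor in the sample size can be removed, or whether the exponent can be lowered to $n^{1-c}$ for records of polynomial length. Dense noise would call for a quantitative form of the genericity index and is left for future work.
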